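# Optimality Conditions for Semi-Infinite Programs via Lower Order Exact Penalty Functions: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Yang, Chen and Zhou derives a first-order optimality condition for semi-infinite programs from the exactness of an integral penalty function of order $p\in]0,1[$ and a second-order assumption at the active indices. We show that the theorem, as stated in their manuscript, is false for every $p$, even for polynomial data in one decision variable. We then give a short, self-contained proof of its conclusion, for both of their integral penalty functions, under two additional assumptions. The first is a locally uniform bound on a Taylor remainder, which is automatic for twice continuously differentiable constraints. The second is an integrability condition at the inactive indices. Neither can be omitted, and both are automatic for finitely many constraints.

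## 1 Introduction

A semi-infinite program (SIP) imposes a family of inequalities, indexed by a compact set, on finitely many variables. Yang, Chen and Zhou [1] proposed to obtain optimality conditions for such programs from integral exact penalty functions of order $p<1$. Their main result, [1, Theorem 4.1], asserts that exactness and a second-order assumption make the derivative of the objective non-negative on the linearized cone of the active constraints. Their Theorem 4.2 asserts the same for a second penalty function.

**These statements are false, so they have no proof at full strength.** Consider
$$\min\ -x\quad\text{s.t.}\quad tx-t^4\le0,\quad t\in[0,1].$$
The solution is $x^*=0$. The only active index is $t=0$, where the constraint gradient vanishes, so the linearized cone contains $d=1$. The constraint is affine in $x$, so the second-order assumption for $p=\frac12$ holds. The substitution $t=x^{1/3}s$ gives
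$$-x+\rho\int_0^1[tx-t^4]_+^{1/2}\,dt=-x+\frac{\pi\rho}{6}\,x\qquad(0\le x\le1),$$
and the integral vanishes for $x\le0$. Thus the penalty function is exact for $\rho\ge 6/\pi$, although the objective has derivative $-1$ along $d$.

We prove a corrected theorem by comparing the constraint with its full linearization, inactive indices included. Under a locally uniform bound on the remainder, one estimate gives the desired inequality up to an explicit defect term. An integrability condition makes the defect vanish. The same argument covers all $p\in]0,1[$ and both penalty functions, and it uses no lemma of [1].

All statements and numbers quoted from [1] refer to its manuscript version. We have not compared it with the version of record, whose abstract is worded differently.

Section 2 recalls the statement in question and earlier work. Section 3 gives counterexamples. Section 4 proves the corrected theorem and examines its sharpness, and Section 5 treats generalized semi-infinite programs (GSIP).

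## 2 Literature Review

We study the problem
$$\min\ f(x)\quad\text{s.t.}\quad g(x,t)\le0,\quad t\in\Omega,$$
where $x\in\mathbb R^n$, the set $\Omega\subset\mathbb R^m$ is nonempty and compact, and $f,g$ are continuously differentiable. For a feasible point $x^*$, put
$$\begin{aligned}
\Omega_{x^*}&:=\{t\in\Omega: g(x^*,t)=0\},\\
D(x^*)&:=\{d\ne0:\langle\nabla_xg(x^*,t),d\rangle\le0\ \ \forall t\in\Omega_{x^*}\},\\
\Omega^=_{x^*}(d)&:=\{t\in\Omega_{x^*}:\langle\nabla_xg(x^*,t),d\rangle=0\},\\
g^{\circ\circ}(x^*,t;d)&:=\limsup_{y\to x^*,\,\lambda\downarrow0}\frac{\langle\nabla_xg(y+\lambda d,t)-\nabla_xg(y,t),d\rangle}{\lambda}.
\end{aligned}$$
The optimality condition at issue is
$$\langle\nabla f(x^*),d\rangle\ge0\qquad\forall d\in D(x^*).\tag{1}$$
Theorems 4.1 and 4.2 of [1] claim that (1) follows from exactness if every $d\in D(x^*)$ satisfies the following assumption.

**(S)** One of the following holds for all $t\in\Omega^=_{x^*}(d)$:

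- (i) $p=\frac12$ and $g^{\circ\circ}(x^*,t;d)\le0$;
- (ii) $p\in]\frac12,1[$ and $g(\cdot,t)$ is $C^{1,1}$, that is, its gradient is locally Lipschitz;
- (iii) $p\in]0,\frac12[$ and $g^{\circ\circ}(x^*,t;d)<0$.

The derivation of multiplier rules from exact penalties of order one is classical; see Burke [2]. For finitely many constraints and $p<1$, Yang and Meng [3] obtained multiplier rules by estimating Dini derivatives through Taylor expansions. Lemma 4.1(a) below is their idea, proved again here. Meng and Yang [4] characterized the penalty terms that yield such rules by means of regular subdifferentials. Integral penalties for SIP were studied by Pietrzykowski [5] and by Conn and Gould [6].

The closest work is [1] itself; see also Chen's thesis [7]. From [1] we take the division of $\Omega$ into cases and the plan of passing to the limit under the integral. Nearly active indices are known to matter in SIP. Mordukhovich and Nghia [8] used them to describe normal cones under a perturbed Mangasarian–Fromovitz condition, and the cone in Corollary 4.2 is the one they use. We know of no earlier counterexample to the theorems of [1].

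## 3 Integral-Type Penalty Functions and Counterexamples

Let $\mu$ be a finite non-negative Borel measure on $\Omega$, and let $\|\cdot\|_q$ be the norm of $L^q(\mu)$. Write $u_+=[u]_+=\max\{u,0\}$. For $p\in]0,1[$ and $q\in[1,\infty[$, define
$$P(x):=\|g_+^p(x,\cdot)\|_q,\qquad F(x):=f(x)+\rho P(x).$$
The choices $q=1$ and $q=1/p$ give the two functions of [1]:
$$F^p_{int}=f+\rho\int_\Omega g_+^p\,d\mu,\qquad \bar F^p_{int}=f+\rho\Big(\int_\Omega g_+\,d\mu\Big)^p.$$
We call $F$ *exact* at a feasible point $x^*$ if $x^*$ minimizes $F$ locally for some $\rho>0$, and hence for all larger $\rho$. Such a point is a local solution of the SIP, because $P$ vanishes on the feasible set.

In the next two examples $p$ and $q$ are arbitrary, $\Omega=[0,1]$, $\mu$ is the Lebesgue measure, $f(x)=-x$ and $x^*=0$. In both we verify that
$$D(0)=\mathbb R\setminus\{0\},\qquad g^{\circ\circ}(0,t;d)=-2d^2,\qquad P(x)\ge cx\ \text{ for small }x>0,\tag{2}$$
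for some $c>0$, and that each $g(\cdot,t)$ is smooth. Then (S) holds, $F$ is exact for $\rho\ge1/c$, and (1) fails for $d=1$.

**Example 3.1.** *Let $k>2$ satisfy $k(1-p)\ge1+1/q$, and let*
$$g(x,t)=tx-t^k-x^2.$$

Here $\Omega_{x^*}=\{0\}$ and $\nabla_xg(0,0)=0$, so the first two parts of (2) hold. Write $x=s^{k-1}$ with $s>0$ small. For $t\in[s/4,s/2]$ we have $t^k\le tx/2$, and so
$$g(x,t)\ge s^k/8-s^{2k-2}\ge s^k/16.$$
Hence
$$P(x)\ge(s/4)^{1/q}(s^k/16)^p=c\,s^{kp+1/q}\ge c\,s^{k-1}=cx.$$
With $k$ an integer, this is a polynomial counterexample to every case of [1, Theorems 4.1 and 4.2].

The second example fails for a different reason: all its indices are active.

**Example 3.2.** *Let $k\ge2$ be an integer with $k(1-p)\ge p+1/q$, and let*
$$g(x,t)=h(x,t)-x^2,\qquad h(x,t)=\frac{tx^3}{x^2+t^{2k}},\qquad h(0,0)=0.$$

Away from the origin, $|\partial_xh|\le3|t|$ and $|\partial_th|\le(1+2k)|x|$. Since $h$ vanishes on both axes, $g$ is continuously differentiable. Each $h(\cdot,t)$ is smooth and vanishes at $0$ together with its first two derivatives. This gives the first two parts of (2).

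Write $x=s^k$ with $s>0$ small. For $t\in[s/2,s]$ we have $t^{2k}\le x^2$, and so
$$g(x,t)\ge s^{k+1}/4-s^{2k}\ge s^{k+1}/8.$$
Hence $P(x)\ge c\,s^{(k+1)p+1/q}\ge c\,s^k=cx$.

**Remark 3.1.** The faulty step in [1] is inequality (23). It asserts that $g_+^p(x^*+\lambda d,t)/\lambda\to0$ uniformly in $t$, on the grounds of pointwise convergence, continuity and compactness. However, joint continuity of this quotient is known only for $\lambda>0$. In the example of Section 1, with $d=1$, the quotient equals $\frac{\sqrt7}{4}\lambda^{-1/3}$ at $t=\lambda^{1/3}/2$. That example and Example 3.1 are flatter variants of the constraint $2tx-t^2\le0$, which [1, Example 4.2] uses for another purpose.

## 4 Optimality Conditions of SIP

Fix a feasible point $x^*$ and $d\in D(x^*)$. Define $a,b,r$ by
$$a(t):=-g(x^*,t),\qquad b(t):=\langle\nabla_xg(x^*,t),d\rangle,$$
$$g(x^*+\lambda d,t)=\lambda b(t)-a(t)+r(\lambda,t).$$
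Thus $a\ge0$, and $b\le0$ wherever $a=0$. The two additional assumptions are as follows.

**(U)** For each $t\in\Omega^=_{x^*}(d)$, the quotient $\lambda^{-1/p}r(\lambda,s)$ is bounded above for $s\in\Omega$ near $t$ and small $\lambda>0$.

**(I)** The function $w$, equal to $b_+/a^{1-p}$ where $a>0$ and to $0$ where $a=0$, belongs to $L^q(\mu)$.

We first record what Taylor expansion gives. Only part (a) is needed for the theorem; part (b) shows that (U) is mild.

**Lemma 4.1.** *Let $d\in D(x^*)$ satisfy* (S).

(a) *For each $t\in\Omega^=_{x^*}(d)$, we have $\lambda^{-1/p}r_+(\lambda,t)\to0$ as $\lambda\downarrow0$.*

(b) *Assumption* (U) *holds if $\Omega$ is finite, or if $\nabla^2_{xx}g$ exists and is continuous in $(x,t)$. For $p\ge\frac12$, it also holds if $\nabla_xg(\cdot,t)$ is Lipschitz near $x^*$, uniformly in $t$.*

*Proof:* By Cauchy's mean value theorem, there is $\xi\in]0,\lambda[$ with
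$$\frac{r(\lambda,t)}{\lambda^2}=\frac{\langle\nabla_xg(x^*+\xi d,t)-\nabla_xg(x^*,t),d\rangle}{2\xi}.\tag{3}$$

(a) By (3), $\limsup_{\lambda\downarrow0}r(\lambda,t)/\lambda^2\le\frac12g^{\circ\circ}(x^*,t;d)$. So $r_+(\lambda,t)$ is $o(\lambda^2)$ in case (i), $O(\lambda^2)$ in case (ii), and eventually zero in case (iii). In each case it is $o(\lambda^{1/p})$.

(b) For finite $\Omega$, use (a). In the Lipschitz case, (3) gives $|r|\le L\lambda^2\le L\lambda^{1/p}$ for some $L$ and all small $\lambda$. This includes a continuous Hessian when $p\ge\frac12$. When $p<\frac12$, (iii) gives $d^\top\nabla^2_{xx}g(x^*,t)d<0$. Continuity and Taylor's formula then give $r(\lambda,s)<0$ for $s$ near $t$ and small $\lambda>0$. $\square$

The corrected theorem involves the quantity
$$\theta(d):=\liminf_{\lambda\downarrow0}\ \lambda^{-1}\big\|[\lambda b-a]_+^p\big\|_q\in[0,\infty],$$
which depends only on the linearized constraints.

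**Theorem 4.1.** *Let $p\in]0,1[$ and $q\in[1,\infty[$. Let the feasible point $x^*$ minimize $f+\rho P$ locally, where $\rho>0$, and let $d\in D(x^*)$ satisfy* (S) *and* (U)*. Then*
$$\langle\nabla f(x^*),d\rangle\ge-\rho\,\theta(d).\tag{4}$$
*If* (I) *also holds, then $\theta(d)=0$, and so $\langle\nabla f(x^*),d\rangle\ge0$.*

*Proof:* Measure the excess of the constraint over its linearization by
$$e_\lambda(t):=\lambda^{-1/p}\Big[g(x^*+\lambda d,t)-[\lambda b(t)-a(t)]_+\Big]_+ .$$

If $t\notin\Omega^=_{x^*}(d)$, then $g(x^*,t)<0$ or $b(t)<0$. In either case $g(x^*+\lambda d,s)\le0$ for $s$ near $t$ and small $\lambda>0$. In the first case this follows from the continuity of $g$. In the second, the continuity of $\nabla_x g$ shows that $g(x^*+\lambda d,s)$ decreases in $\lambda$ from $g(x^*,s)\le0$. Hence $e_\lambda(s)=0$ for these $s$ and $\lambda$.

If $t\in\Omega^=_{x^*}(d)$, we use $e_\lambda\le\lambda^{-1/p}r_+$. By (U), $e_\lambda$ is bounded near $t$, uniformly for small $\lambda$. By Lemma 4.1(a), $e_\lambda(t)\to0$.

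Since $\Omega$ is compact, $e_\lambda$ is uniformly bounded for small $\lambda$. It tends to zero pointwise, so $\|e_\lambda^p\|_q\to0$ by dominated convergence. Now $g_+(x^*+\lambda d,\cdot)\le[\lambda b-a]_++\lambda^{1/p}e_\lambda$, and $u\mapsto u^p$ is subadditive on $[0,\infty[$. Therefore
$$\lambda^{-1}P(x^*+\lambda d)\le\lambda^{-1}\big\|[\lambda b-a]_+^p\big\|_q+o(1).\tag{5}$$
Local minimality gives $0\le f(x^*+\lambda d)-f(x^*)+\rho P(x^*+\lambda d)$. Dividing by $\lambda$ and taking lower limits proves (4).

Finally, let $E_\lambda:=\{t:\lambda b(t)>a(t)\}$. Each $t$ lies outside $E_\lambda$ for all small $\lambda$. On $E_\lambda$ we have $0<a<\lambda b$, so $(\lambda b-a)^p\le(\lambda b)^p\le\lambda b\,a^{p-1}$. Thus
$$\lambda^{-1}[\lambda b-a]_+^p\le w\,\mathbf 1_{E_\lambda}.$$
Under (I), dominated convergence gives $\theta(d)=0$. $\square$

We next give conditions under which the conclusion of [1] holds unchanged.

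**Corollary 4.1.** *Let $F$ be exact at $x^*$, and let every $d\in D(x^*)$ satisfy* (S) *and* (U)*. Then* (1) *holds in each of the following cases.*

(a) *The set $\Omega_{x^*}$ is relatively open in $\Omega$. This includes finite $\Omega$, and the case $\Omega_{x^*}=\Omega$.*

(b) *The set $\Omega_{x^*}$ is nonempty, $\nabla_xg(x^*,\cdot)$ is Lipschitz on $\Omega$, and for some $c,k>0$,*
$$-g(x^*,t)\ge c\operatorname{dist}(t,\Omega_{x^*})^k\qquad\forall t\in\Omega.$$
*In addition, either $k(1-p)\le1$, or else $\mu$ is the Lebesgue measure, $\Omega_{x^*}$ is finite and $k(1-p)<1+m/q$.*

*Proof:* We verify (I). In case (a), $a$ is bounded away from zero on the compact set $\Omega\setminus\Omega_{x^*}$, so $w$ is bounded.

In case (b), $b$ is Lipschitz and non-positive on $\Omega_{x^*}$. Hence $b_+\le L\operatorname{dist}(\cdot,\Omega_{x^*})$ for some $L$, and
$$w\le Lc^{p-1}\operatorname{dist}(\cdot,\Omega_{x^*})^{1-k(1-p)}\quad\text{on }\Omega\setminus\Omega_{x^*}.$$
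Under the first alternative this is bounded. Under the second it lies in $L^q$, since $|t|^{-\alpha}$ is locally integrable on $\mathbb R^m$ for $\alpha<m$. $\square$

Without (I), the conclusion survives if the nearly active constraints are retained. Below, "cone" denotes the convex conic hull, including $0$.

**Corollary 4.2.** *Let $F$ be exact at $x^*$, and let every $d\in D(x^*)$ satisfy* (S) *and* (U)*. Then $\langle\nabla f(x^*),d\rangle\ge0$ whenever*
$$g(x^*,t)+\langle\nabla_xg(x^*,t),d\rangle\le0\qquad\forall t\in\Omega.\tag{6}$$
*Consequently, for every $\varepsilon>0$,*
$$0\in\nabla f(x^*)+\operatorname{cl}\operatorname{cone}\{\nabla_xg(x^*,t):t\in\Omega,\ g(x^*,t)\ge-\varepsilon\}.$$

*Proof:* A nonzero solution of (6) lies in $D(x^*)$ and satisfies $\lambda b\le a$ for $0<\lambda\le1$. Thus $\theta(d)=0$, and (4) applies. If $b\le0$ on $\{a\le\varepsilon\}$, then a small positive multiple of $d$ solves (6), so again $\langle\nabla f(x^*),d\rangle\ge0$. The inclusion follows by separating a point from a closed convex cone. $\square$

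**Remark 4.1.** Neither added assumption can be omitted. In Example 3.2 we have $w=0$, so (I) holds and only (U) fails. In Example 3.1, (U) holds by Lemma 4.1(b), while for $d=1$,
$$w(t)=t^{1-k(1-p)}.$$
This function fails to lie in $L^q$ exactly when $k(1-p)\ge1+1/q$, which is the condition used in that example. Taking $k=2/(1-p)$ shows that, for $m=q=1$ and every $p$, the strict inequality in Corollary 4.1(b) cannot be made non-strict.

Condition (I) is only a sufficient condition for $\theta(d)=0$. For smooth constraints and $p\ge\frac12$, however, $\theta(d)$ is exactly the lower Dini derivative of the penalty term.

**Proposition 4.1.** *Let $p\in[\frac12,1[$, let $\nabla^2_{xx}g$ be continuous in $(x,t)$, and let $d\in D(x^*)$ satisfy* (S)*. Then*
$$\theta(d)=\liminf_{\lambda\downarrow0}\lambda^{-1}P(x^*+\lambda d).$$
*If moreover $n=1$ and $\theta(d)>0$, there is an affine objective $f$ for which $F$ is exact at $x^*$ and* (1) *fails.*

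*Proof:* One inequality follows from (5), whose proof does not involve $f$. For the other, (3) gives $|r|\le L\lambda^2$ for small $\lambda$. Hence $[\lambda b-a]_+\le g_+(x^*+\lambda d,\cdot)+L\lambda^2\mathbf 1_{E_\lambda}$, and so
$$\lambda^{-1}\big\|[\lambda b-a]_+^p\big\|_q\le\lambda^{-1}P(x^*+\lambda d)+L^p\lambda^{2p-1}\mu(E_\lambda)^{1/q}.$$
The last term tends to zero, because $2p\ge1$ and $\mu(E_\lambda)\to0$.

If $n=1$ and $\theta(d)>0$, then $P(x^*+\lambda d)\ge\kappa\lambda$ for some $\kappa>0$ and all small $\lambda>0$. Take $f(x)=-d\,(x-x^*)$. Then $F$ is exact for $\rho\ge d^2/\kappa$, while $f'(x^*)d=-d^2<0$. $\square$

## 5 Optimality Conditions of GSIP

In a GSIP, $g(x,t)\le0$ is required only for those $t\in\Omega$ with $v_i(x,t)\le0$ for $i=1,\dots,l$. Following Polak and Royset [9], the authors of [1] pass to an SIP in the variables $(x,\nu,c)$, with $c>0$. Its constraint function is the augmented Lagrangian
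$$\bar g(x,t,\nu,c):=g(x,t)-\frac1{2c}\sum_{i=1}^l\big([cv_i(x,t)+\nu_i]_+^2-\nu_i^2\big).$$
Let $G(x,\nu,c):=f(x)+\rho\|\bar g_+^p(x,\cdot,\nu,c)\|_q$ be the associated penalty function. The optimality condition that [1, Theorem 5.1] derives from the exactness of $G$ inherits the error.

**Example 5.1.** *Take $f,g,\Omega$ from Example 3.1, with $q=1$, $p\ge\frac12$ and $k$ an integer. Let $l=1$ and $v_1\equiv0$.*

The quadratic growth condition required in [1] asks that $\bar g(x,\cdot,0,c)$ be bounded above, which holds by compactness. The value of the lower level problem with perturbed constraint $v_1\le u$ is constant for $u\ge0$ and equals $-\infty$ for $u<0$. It is therefore majorized by a constant that agrees with it at $u=0$, which gives the required stability of degree 2.

For $\nu>0$ we have $\bar g=g$ and $G=F$. So $G$ is exact at $(0,1,1)$, and $\bar g^{\circ\circ}=-2d_1^2\le0$ there in each direction $(d_1,d_2,d_3)$. Cases (i) and (ii) of [1, Theorem 5.1] would give $f'(0)d_1\ge0$ for all $d_1$, which is false.

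Condition (I) repairs these two cases in the following form.

**Corollary 5.1.** *Let $p\in[\frac12,1[$, and let $g$ and the $v_i$ be twice continuously differentiable. Suppose that $\tilde g(x,t):=\bar g(x,t,\hat\nu,\hat c)$ satisfies $\tilde g(\hat x,\cdot)\le0$ on $\Omega$, and that $G$ is exact at $(\hat x,\hat\nu,\hat c)$. Let $d\neq0$ satisfy*
$$\Big\langle\nabla_xg(\hat x,t)-\sum_{i=1}^l[\hat cv_i(\hat x,t)+\hat\nu_i]_+\nabla_xv_i(\hat x,t),\,d\Big\rangle\le0$$
*whenever $\tilde g(\hat x,t)=0$. Assume that $\tilde g$ and $d$ satisfy* (I) *at $\hat x$ and, if $p=\frac12$, also* (S)(i)*. Then $\langle\nabla f(\hat x),d\rangle\ge0$.*

*Proof:* The point $\hat x$ minimizes $G(\cdot,\hat\nu,\hat c)$ locally, and this is the penalty function of the SIP with constraint $\tilde g$. The vector in the display is $\nabla_x\tilde g(\hat x,t)$. The gradient $\nabla_x\tilde g$ is locally Lipschitz in $x$, uniformly in $t$. Hence (S) holds, and so does (U) by Lemma 4.1(b). Theorem 4.1 applies. $\square$

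At an index $t$ with $v_i(\hat x,t)\le0\le\hat\nu_i$ and $\hat\nu_iv_i(\hat x,t)=0$ for all $i$, the coefficient $[\hat cv_i+\hat\nu_i]_+$ equals $\hat\nu_i$. The displayed vector is then the Lagrangian gradient used in [1].
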